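# Assembly Formation under Sufficient Plasticity: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Legenstein, Maass, Papadimitriou and Vempala (ITCS 2018) concerns the $K$ cells that fire, step after step, when a stimulus drives a random network of $n$ neurons. Here $K$ is polynomial in $n$ and comparable to the size of the stimulus. The theorem asserts that (1) a constant fraction $\lambda\in(0,1)$ of the first winners persists, and (2) under high plasticity the turnover decays geometrically. For constant synapse probability and plasticity, we show in a few lines that with high probability the first winners are never replaced. This proves (2) in a stronger form and (1) with $\lambda=1$, so the printed claim $\lambda<1$ is false. With large enough plasticity, the argument works down to synapse probability $p$ of order $1/n$.

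We also recover both assertions with $\lambda<1$. This requires $pK=\Omega(\log n)$, $p$ bounded away from 1, a weight ceiling allowing two reinforcements, and plasticity tuned with $n$ so that $\lambda$ exceeds a constant $\lambda_0<1$. An example shows that the last restriction cannot be dropped.

**Keywords and phrases** Assemblies, Hebbian plasticity, random graphs

## 1 Introduction

Why does a randomly wired population of neurons settle on one response to a repeated stimulus? Legenstein, Maass, Papadimitriou and Vempala [4] study this question in a model with $n$ memory cells, a stimulus of $L$ cells, synapse probability $p$, plasticity $\beta$ and weight ceiling $B$. At step $t$, the set $A(t)$ of the $K$ most excited cells fires. Their main result [4, Theorem 3] makes two assertions, with high probability as $n\to\infty$ and for $K$ between two powers of $n$:

- **(P1)** For some constant $\lambda\in(0,1)$, determined by $p,\beta,B$ and $K/L$, every $t\ge2$ satisfies $|A(t)\cap A(1)|=(\lambda+o(1))K$.
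- **(P2)** If $\beta$ and $B$ are large enough, then for some $\bar\lambda<1$, every $t\ge2$ satisfies $|A(t)\setminus A(t-1)|\le((1-\bar\lambda)^t+o(1))K$.

Their argument estimates firing thresholds and then follows, by induction, the competition among cells that have fired never, once, or repeatedly.

We replace all of this by one comparison. If the weakest current winner receives more input than the strongest loser, the firing set never changes again. For constant $p$, $\beta>0$ and $B>1$, this happens at once: plasticity gives the first winners a lead of order $K$, and all fluctuations are $o(K)$. For large plasticity it also happens in sparse networks (Theorem 1). So (P2) holds with zero turnover.

It also follows that **(P1) cannot be proved as printed**: for constant parameters its formula holds, but with $\lambda=1$. The equation for $\lambda$ in [4] shows the difficulty. One side exceeds $p(K+L)$ by at least $\beta pL$, while for any constant $\lambda<1$ the other exceeds it by only $O(\sqrt{K\ln n})$.

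Theorem 1 thus settles the statement of [4] for constant parameters. The rest of the paper is a supplement, which locates the mixture of old and new cells that [4] describes. Under mild conditions on $p$ and $B$, we compute the overlap $\lambda$ at step 2. When $\lambda$ is close enough to 1, the same comparison shows that $A(2)$ is final (Theorem 3). When $\beta$ is tuned to make $\lambda$ small, the overlap can change at step 3, and (P1) fails for a second reason (Proposition 6).

### Earlier Proofs of Convergence

Papadimitriou and Vempala [5] proved convergence under weaker plasticity than in [4], a result that underlies the Assembly Calculus [6]. Dabagia, Papadimitriou and Vempala [1] extended it to random stimuli, showing that new winners stop appearing after $O(\log K)$ steps. These analyses follow the process round by round, using Gaussian approximations to the inputs.

The plasticity scale $\min\{1,\sqrt{\ln n/(pK)}\}$ used below comes from [5, 1]. Those papers have better constants and further results, which we do not reprove. The idea of finding $\lambda$ by comparing two binomial thresholds is from [4]. Our probabilistic tools, including leaving out one cell to gain independence, are standard. The simplification is that a single step of the process decides all later ones.

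## 2 The Model

We use the model of [4], with an explicit convention for ties.

- The memory area $M$ has $n$ cells and the stimulus $S$ has $L$ cells. Each synapse $(i,j)$ with $i\in S\cup M$, $j\in M$ and $i\ne j$ is present independently with probability $p$, and has initial weight 1.
- The stimulus fires at steps $0,1,2,\dots$, and $A(0)=\emptyset$. The *input* of a cell at step $t$ is the total weight of its synapses from $S\cup A(t-1)$. The $K$ cells with the largest input form $A(t)$.
- Ties at each step are broken by an ordering of $M$, fixed or random, independent of the graph. We condition on these orderings.
- After step $t$, each synapse from $S\cup A(t-1)$ to $A(t)$ is reinforced. Its weight $w$ becomes $\min\{w+\beta,B\}$ or, in the multiplicative variant, $\min\{(1+\beta)w,B\}$. Our proofs cover both. The first reinforcement adds $\gamma=\min\{\beta,B-1\}$.

Throughout, $\varepsilon\in(0,1/2]$ is fixed, $n$ is large, and
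$$n^{\varepsilon}\le K\le n^{1-\varepsilon},\qquad \varepsilon\le K/L\le 1/\varepsilon .$$
Unless we say otherwise, $p,\beta,B$ may vary with $n$, and implied constants depend only on $\varepsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Let $d_P(j)$ be the number of synapses from a set $P$ to a cell $j$. Put
$$x_j=d_S(j),\qquad y_j=d_{A(1)}(j),\qquad \tau=\min_{j\in A(1)}x_j .$$
The input at step 2 is
$$s_j=\begin{cases}(1+\gamma)x_j+y_j,& j\in A(1),\\ x_j+y_j,& j\notin A(1).\end{cases}\tag{1}$$
To compensate for the absence of loops, let $y'_j$ be $y_j$ plus an independent Bernoulli($p$) variable when $j\in A(1)$, and let $y_j'=y_j$ otherwise. Since $A(1)$ depends only on synapses from $S$, the variables $x_j\sim \mathrm{Bin}(L,p)$ and $y_j'\sim\mathrm{Bin}(K,p)$ are all independent.

## 3 The Short Proof

▶ **Theorem 1.** *With high probability $A(t)=A(1)$ for all $t\ge1$, in each of the following cases:*

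1. *$p>0$, $\beta>0$ and $B>1$ are constants.*
2. *$p\ge 4K/(Ln)$ and $\gamma\ge C\min\{1,\sqrt{\ln n/(pK)}\}$, where $C=5\lceil 2/\varepsilon\rceil^2$.*

In particular, if $\beta\ge C$ and $B\ge C+1$, then (P2) holds for every $\bar\lambda\in(0,1)$ and every $p\ge4K/(Ln)$. Some lower bound on $p$ is needed, since at $p=0$ the process consists only of tie-breaking.

▶ **Lemma 2.** *If at step $t+1$ every cell of $A(t)$ has strictly larger input than every other cell, then $A(t')=A(t)$ for all $t'\ge t$.*

**Proof.** We have $A(t+1)=A(t)$, and the following update only raises weights of synapses into this set. So the hypothesis holds again one step later. ◀

**Proof (of Theorem 1).** *Case 1.* By Chernoff's bound and a union bound, w.h.p. $x_j=pL+o(K)$ and $y_j=pK+o(K)$ uniformly in $j$. By (1), the inputs at step 2 are $p(K+L)+\gamma pL+o(K)$ inside $A(1)$ and $p(K+L)+o(K)$ outside. Apply Lemma 2.

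*Case 2.* Cells outside $A(1)$ have $x_j\le\tau$. By (1) and Lemma 2, it suffices to show that
$$\gamma\tau>\max_j y_j-\min_j y_j. \tag{2}$$
Let $X\sim\mathrm{Bin}(L,p)$, and let $k$ be the largest integer with $\Pr(X\ge k)\ge 2K/n$. The number of cells with $x_j\ge k$ is binomial with mean at least $2K$, so w.h.p. $\tau\ge k$. Also $k\ge1$, because $\Pr(X\ge1)\ge1-e^{-4K/n}\ge 2K/n$.

Suppose $pK\ge6\ln n$. Chernoff's bound gives $|y_j'-pK|\le\sqrt{6pK\ln n}$ except with probability $2n^{-2}$. So w.h.p. the right side of (2) is less than $6\sqrt{pK\ln n}$. Chebyshev's inequality gives $k\ge pL/2$, so the left side is at least $(C\varepsilon/2)\sqrt{pK\ln n}$, which is larger.

Suppose $pK<6\ln n$, and put $r=\lceil2/\varepsilon\rceil$. Collecting $r(k+1)$ successes means collecting $k+1$ successes $r$ times in succession, so
$$\Pr(X\ge r(k+1))\le\Pr(X\ge k+1)^r\le(2K/n)^r=O(n^{-2}).$$
Since $K\le rL$, each $y_j$ is stochastically dominated by a sum of $r$ independent copies of $X$. Hence w.h.p. $\max_jy_j<r^2(k+1)\le2r^2\tau$. As $\gamma\ge C/\sqrt6\ge2r^2$, this gives (2). ◀

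## 4 The Mixed Assembly

We now turn to weaker plasticity, where some first winners are replaced. In this section assume
$$pK\ge\varepsilon\ln n,\qquad p\le1-\varepsilon,\qquad \beta>0,\qquad B\ge(1+\beta)^2. \tag{3}$$
Thus $\gamma=\beta$, and each of the first two reinforcements adds at least $\beta$.

Write $T_m(x)=\Pr(\mathrm{Bin}(m,p)\ge x)$. Let $a$ and $b$ be the largest integers with $T_L(a)\ge K/n$ and $T_{K+L}(b)\ge K/n$. With $\sigma^2=Kp(1-p)$ and $\Phi$ the standard normal distribution function, define
$$\lambda=\Phi\!\left(\frac{(1+\beta)a+pK-b}{\sigma}\right)\in(0,1). \tag{4}$$

▶ **Theorem 3.** *There is a constant $\lambda_0=\lambda_0(\varepsilon)\in[1/2,1)$ such that, under (3), with high probability:*

1. *$|A(2)\cap A(1)|=(\lambda+o(1))K$.*
2. *If $\lambda\ge\lambda_0$, then $A(t)=A(2)$ for all $t\ge2$.*

So when $\lambda\ge\lambda_0$, (P1) holds with the value (4), which may depend on $n$, and (P2) holds with $\bar\lambda=1-\sqrt{1-\lambda_0}$. Every constant $\lambda\in[\lambda_0,1)$ is attained, by choosing
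$$\beta=\big(b-a-pK+\sigma\Phi^{-1}(\lambda)\big)/a. \tag{5}$$
This value is positive by Lemma 4 below.

We use two further scales, $R=\sigma\sqrt{\ln n}$ and $u=\lceil\sigma/(\ln n)^{1/4}\rceil$. By (3),
$$\sigma^2=\Theta(pK),\qquad u=o(\sigma),\qquad R=\Omega(\ln n),\qquad R=O(\sigma^2).$$
The first lemma concerns only the binomial distribution.

▶ **Lemma 4.** *For $(m,q)=(L,a)$ and for $(m,q)=(K+L,b)$,*
$$q\ge mp,\qquad T_m(q-u)=\omega(K/n),\qquad T_m(q+u+1)=o(K/n).$$
*Moreover, $b-a-pK\ge\eta R$ for a constant $\eta=\eta(\varepsilon)>0$.*

**Proof.** Let $m\in\{K,L,K+L\}$. The ratio of the masses of $\mathrm{Bin}(m,p)$ at $k+1$ and at $k$ is
$$\rho_k=\frac{(m-k)p}{(k+1)(1-p)}=1-\frac{k+1-(m+1)p}{(k+1)(1-p)} .$$
Fix a small $\alpha>0$. For $mp\le k\le mp+2\alpha R$ we have $\rho_k\ge\exp(-O(\alpha R/\sigma^2))$. The interval $[mp,mp+\sigma]$ has mass $\Omega(1)$ by the central limit theorem. Shifting it by $\lceil\alpha R\rceil$ gives
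$$T_m(mp+\alpha R)\ge n^{-O(\alpha^2)}. \tag{6}$$

Since $K/n\le n^{-\varepsilon}$, it follows that $q\ge mp+2\alpha_0R$ for a constant $\alpha_0>0$. For $k\ge mp+\alpha_0R$ we have $\rho_k\le mp/k\le e^{-cR/\sigma^2}$ with a constant $c>0$, and hence $T_m(k+1)\le e^{-cR/\sigma^2}T_m(k)$. So for integers $0\le v\le\alpha_0R$,
$$T_m(q-v)\ge \frac Kn e^{cvR/\sigma^2},\qquad T_m(q+v+1)\le\frac Kn e^{-cvR/\sigma^2}. \tag{7}$$
Taking $v=u$ proves the tail estimates, as $uR/\sigma^2\to\infty$.

Finally, for a small constant $\eta>0$, (6) and (7) give
$$T_{K+L}(a+pK+\eta R)\ge T_L(a-\lfloor\eta R\rfloor)\,T_K(pK+2\eta R)\ge\frac Kn\,n^{c\eta/2-O(\eta^2)}\ge\frac Kn ,$$
so $b\ge a+pK+\eta R$. ◀

The second lemma handles the dependence of $A(2)$ on the graph. Make two lists, one of $A(1)$ and one of $M\setminus A(1)$, each in decreasing order of $s_j$ with ties broken as at step 2. An *end segment* is an initial or final segment of either list.

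▶ **Lemma 5.** *For each $\delta>0$ there is $\mu=\mu(\delta,\varepsilon)\in(0,1)$ such that w.h.p.*
$$\big|d_P(j)-p|P|\big|\le\delta R$$
*for all cells $j$ and all end segments $P$ with $|P|\le\mu K$.*

**Proof.** Fix $j$, and condition on all synapses except those from $M$ into $j$. This determines $A(1)$ and every $s_i$ with $i\ne j$, and so it determines both lists with $j$ deleted. If $P\setminus\{j\}$ is nonempty, it is one of at most $4K$ end segments of these fixed lists.

For each such segment, the number of synapses into $j$ is $X\sim\mathrm{Bin}(m,p)$ with $m\le\mu K$. For $h>0$ we have $\mathsf E\,e^{\pm h(X-mp)}\le\exp(mp\,h^2e^h)$. Take $h=8\ln n/(\delta R)$, so that $h=O(1/\delta)$ and $pKh^2=O(\delta^{-2}\ln n)$. For small enough $\mu$,
$$\Pr(|X-mp|\ge\delta R/2)\le2\exp(-4\ln n+\mu pKh^2e^h)\le2n^{-3}.$$
Take a union bound over segments and cells. Restoring $j$ to $P$ leaves $d_P(j)$ unchanged and changes $p|P|$ by at most 1. ◀

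**Proof (of Theorem 3).** We have $a\ge pL$, and $b=O(pK)$ by Chernoff's bound. So if $\beta$ exceeds a large constant, then $\lambda=1-o(1)$ and Theorem 1 gives both parts. Assume therefore that $\beta=O(1)$. Let $\theta=\min_{j\in A(2)}s_j$ and $H=\{j:s_j>b+u\}$.

*Part 1.* By Lemma 4 and the inequalities of Chebyshev and Markov, w.h.p.:

- at least $K$ cells have $x_j\ge a-u$, and only $o(K)$ have $x_j>a+u$;
- at least $K$ cells have $x_j+y_j'\ge b-u$, and only $o(K)$ have $x_j+y'_j>b+u$.

Hence $\tau\ge a-u$, $\theta\ge b-u-1$ and $|H\setminus A(1)|=o(K)$.

All but $o(K)$ cells of $A(1)$ have $|x_j-a|\le u$, and for these $s_j=(1+\beta)a+y_j+o(\sigma)$. Given the synapses from $S$, their $y_j$ are independent $\mathrm{Bin}(K-1,p)$ variables. By the central limit theorem and Chebyshev's inequality, w.h.p. both sets
$$\{j\in A(1):s_j\ge b-u-1\}\qquad\text{and}\qquad A(1)\cap H$$
have size $(\lambda+o(1))K$.

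The first set contains $A(1)\cap A(2)$, which gives the upper bound. For the lower bound, either $H\subseteq A(2)$ and the overlap contains the second set, or $A(2)\subseteq H$ and the overlap has size $K-o(K)$.

*Part 2.* Choose $\delta<\eta/8$, and then $\mu$ as in Lemma 5, both small enough that $u+\mu pK+\delta R\le a/2$. This is possible because $a\ge\varepsilon pK$ and $R=O(pK)$. Put $\lambda_0=1-\mu/2$. Since $\lambda\ge1/2$, (4) and Lemma 4 give $\beta a\ge\eta R$.

The dropped cells $D=A(1)\setminus A(2)$ and the new cells $N=A(2)\setminus A(1)$ form end segments of equal size. By Part 1, this size is w.h.p. at most $\mu K$. Lemma 5 then gives $|d_N(j)-d_D(j)|\le2\delta R$ for every $j$.

A cell $j\notin A(2)$ was not reinforced after step 2, so its input at step 3 is
$$s_j-d_D(j)+d_N(j)\le\theta+2\delta R .$$

A cell $j\in A(2)$ has $x_j+y_j\ge\tau$. This is clear if $j\in A(1)$, and otherwise $x_j+y_j=s_j\ge\theta\ge\tau$. The number of its synapses from $S\cup(A(1)\cap A(2))$ is therefore
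$$x_j+y_j-d_D(j)\ge a-u-\mu pK-\delta R\ge a/2 .$$
Each of these gained at least $\beta$ after step 2. So the input of $j$ at step 3 is at least
$$s_j-d_D(j)+d_N(j)+\beta a/2\ \ge\ \theta-2\delta R+\eta R/2\ >\ \theta+2\delta R .$$
Apply Lemma 2 with $t=2$. ◀

## 5 Discussion and Further Research

In the ranges of Theorem 1 and Theorem 3(2), the assembly is complete after one or two steps, and the geometric decay in (P2) needs no separate analysis. These results are asymptotic and their constants are not optimized. They make no prediction at the particular network sizes simulated in [4].

When the parameters vary with $n$, we do not determine the long-run behavior for $\lambda<\lambda_0$, or for $pK=o(\ln n)$ with $\gamma<C$. The Appendix shows that (P1) can fail in the first of these ranges. It would be interesting to find the smallest overlap at step 2 that is preserved for all time.

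## Appendix

The following counterexample is not used in the proofs above.

▶ **Proposition 6.** *Let $K=L=\lceil\sqrt n\rceil$ and $p=1/2$. Let $\lambda>0$ be a sufficiently small constant, define $\beta$ by (5), and let $B\ge(1+\beta)^2$. There is a constant $\kappa>0$ such that, with probability at least $0.9-o(1)$,*
$$|A(2)\cap A(1)|=(\lambda+o(1))K\qquad\text{but}\qquad|A(3)\cap A(1)|\ge(\lambda+\kappa)K .$$

**Proof.** Take $\varepsilon=1/3$. Implied constants may now depend on $\lambda$. We use two classical estimates.

- If $z\to\infty$ and $z=o(m^{1/6})$, then $T_m(m/2+z\sqrt m/2)=e^{-(1+o(1))z^2/2}$ [2, Chapter VII].
- A hypergeometric variable with $K$ draws exceeds its mean by $v>0$ with probability at most $e^{-2v^2/K}$ [3].

The first gives
$$a=pK+(1+o(1))R,\qquad b=2pK+(\sqrt2+o(1))R,\qquad \beta pK=(\sqrt2-1+o(1))R .$$
In particular $0<\beta=o(1)$, and Theorem 3(1) gives the claim about step 2.

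Let $I=A(1)\cap A(2)$, and let $D,N$ be as before. Take $\delta=1/100$ and $\lambda<\min\{\mu,1/10\}$, with $\mu$ from Lemma 5. Since $I$ is an end segment, w.h.p. $|d_I(j)-p|I||\le\delta R$ for all $j$.

The first two steps inspect only synapses from $S\cup A(1)$. Given these, the $d_N(j)$ are independent binomials with mean $p|N|+O(1)$ and variance $\Theta(\sigma^2)$. So w.h.p. $|d_N(j)-p|N||\le\delta R$ for all but $o(K)$ cells of $A(2)$.

Call a cell *high* if its input at step 3 exceeds $b+u$. We count high cells in four groups.

*Outside $A(1)\cup A(2)$.* Delete a cell $j$ and run two steps, obtaining a set $A^j(2)$ independent of the synapses into $j$. If $j\notin A(1)\cup A(2)$, then $A^j(2)=A(2)$, and the input of $j$ at step 3 equals $x_j+d_{A^j(2)}(j)$. Unconditionally, the latter variable is $\mathrm{Bin}(2K,p)$. By Lemma 4 and Markov's inequality, w.h.p. only $o(K)$ of these cells are high.

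*In $N$.* By the proof of Theorem 3(1), all but $o(K)$ cells of $N$ satisfy $|x_j+y_j'-b|\le u+1$. The expected number of cells of $M$ satisfying this is at most $Kn^{o(1)}$. Given such a sum, $x_j$ is hypergeometric with mean half the sum, so it exceeds $b/2+\delta R$ with probability $n^{-\Omega(1)}$. Thus w.h.p. all but $o(K)$ cells of $N$ have input
$$(1+\beta)(x_j+d_I(j))+d_N(j)\le2pK+\Big(\tfrac1{\sqrt2}+(1+\lambda)(\sqrt2-1)+3\delta+o(1)\Big)R<b .$$

*In $I$.* W.h.p. all but $o(K)$ of these cells have input at least
$$(1+2\beta)(a-u)+pK-2\delta R\ge2pK+1.8R,$$
and so are high.

*In $D$.* For $j\in A(1)$, condition as in Lemma 5 and apply Kolmogorov's maximal inequality along the list of $A(1)\setminus\{j\}$. The probability that $j\in D$ and $d_I(j)<p|I|-10\sigma$ is at most $1/100$. By Markov's inequality, with probability at least $0.9$ there are at most $K/10$ such cells. In that case at least $K/2$ cells of $D$ have input at least
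$$(1+\beta)(a-u)+p|I|-10\sigma+d_N(j)\ \ge\ b-O(\sigma)+\big(d_N(j)-p|N|\big).$$
Given the first two steps, these cells are high independently, each with probability $\Omega(1)$ by the central limit theorem. So w.h.p. $\Omega(K)$ of them are high.

Altogether, with probability at least $0.9-o(1)$, there are at least $(\lambda+\kappa)K$ high cells in $A(1)$, for a constant $\kappa\in(0,1-\lambda)$, and only $o(K)$ elsewhere. Either $A(3)$ contains all high cells or it consists only of high cells. In both cases $|A(3)\cap A(1)|\ge(\lambda+\kappa)K$. ◀
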